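# Sharp thresholds for the minimality of smooth inputs in total variation regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional $\mathrm{TV}(u)+\lambda\|u-g\|_p^\gamma$ is considered on a bounded Lipschitz domain of $\mathbb R^n$. For $n=1$, Lussardi, Morandotti and Stra proved that an input $g$ with finitely many monotone pieces, and at most $\alpha$-growth at their ends, is itself the minimizer for large $\lambda$ when $\gamma\le p\alpha/(p\alpha+1)$. Here monotonicity is dropped. The exact range of $\gamma$ is found for the class of $C^s$ inputs, $s>1$, which are flat to an integer order $\alpha$ at critical and boundary points. In dimension one the threshold above survives if and only if $s\ge p\alpha+1$. In higher dimension the same holds for $\alpha=1,2$, while a smooth, radially monotone counterexample shows that further flatness gains nothing. It follows that Rudin–Osher–Fatemi denoising with parameter $\tau$ moves a compactly supported $C^s$ input by $O(\tau^{\min\{s/(s+1),\,5/6\}})$ in $L^2$, with optimal exponent. Inputs with convex superlevel sets and a plateau are also treated, as are nonlinear total variations under regularity assumptions on the nonlinearities.

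## 1 Introduction

Total variation regularization, introduced by Rudin, Osher and Fatemi [ROF] for image denoising, modifies even a noiseless image. This bias can disappear when the fidelity term is raised to a small enough power, and the admissible powers measure its size.

For a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, an input $g\in BV(\Omega)$, and parameters $\lambda,\gamma>0$, $p\in[1,\infty]$, consider
$$F(u)=\mathrm{TV}(u)+\lambda\|u-g\|_p^\gamma .$$
Lussardi, Morandotti and Stra [LMS] asked when $g$ itself minimizes $F$. They treat $n=1$ and inputs with finitely many intervals of monotonicity, growing at most like a power $\alpha$ from the ends of those intervals. Such an input is the minimizer for large $\lambda$ provided that
$$\gamma\le\frac{p\alpha}{p\alpha+1},\tag{1.1}$$
and this range is sharp. Their bound on $\lambda$ diverges with the number of intervals, so even $C^\infty$ inputs are not all covered. We determine how far (1.1) extends, by answering two questions.

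- **Q1:** Can the finiteness of the number of pieces be traded for smoothness, and how many derivatives are needed?
- **Q2:** What remains of (1.1) in dimension $n\ge2$?

The case $\gamma=1$ is classical. Burger and Osher [BO] showed that an unsquared fidelity is an exact penalty under a source condition. Chan and Esedoḡlu [CE] showed that the $L^1$ fidelity preserves characteristic functions of $C^2$ sets. The source condition asks, roughly, that $\operatorname{div}(\nabla g/|\nabla g|)\in L^{p'}$, and for $p<\infty$ it fails at a level ridge of a smooth input. For $\gamma<1$, minimality of $g$ is a variational source condition of Hölder type, in the line of [HKPS]; see [Mil] for the equivalence with convergence rates. For smooth inputs, mollification gives $\gamma\le2/3$. We know of no earlier result beyond this value without a structural assumption on $g$.

Our counterexamples come from explicit competitors. The matching positive results reduce to weighted total variations on coordinate lines, where we regularize $|\nabla g|$ by a majorant adapted to its zeros. Estimates of $f'/(|f|+\text{const})$ through higher derivatives of $f$ go back to Colombini, Jannelli and Spagnolo [CJS]. Our decomposition of the line is in the spirit of the work of Ghisi and Gobbino [GG] and Parusiński and Rainer [PR] on the regularity of roots.

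Section 2 contains the definitions and the one-dimensional estimates. Section 3 treats the linear total variation, first the counterexamples and then the positive results. Section 4 treats the nonlinear one.

### 1.1 Main results and open questions

- **Linear total variation.** Let $s>1$ and let $\alpha\ge1$ be an integer. Theorem 3.1 states that all $\alpha$-flat inputs of class $C^s$ (Definition 2.2) are minimizers for large $\lambda$ if and only if
$$\gamma\le\gamma^*:=\min\Big\{\frac{p\alpha_n}{p\alpha_n+1},\ 1-\frac1s\Big\},\qquad \alpha_n=\begin{cases}\alpha&n=1,\\ \min\{\alpha,2\}&n\ge2.\end{cases}\tag{1.2}$$
For compactly supported inputs, the best general exponent is therefore $2p/(2p+1)$, and for $p<\infty$ it requires exactly $2p+1$ derivatives.
- **Monotonicity in higher dimension.** For $n\ge2$, the interior obstructions occur for radially monotone inputs, and one such $C^1$ input is not a minimizer for any $p,\gamma,\lambda$ (Theorem 3.3). Compactly supported inputs with convex superlevel sets and a top plateau need no regularity, and their sharp exponent is $p/(p+1)$ (Theorem 3.7).
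- **Quadratic fidelity.** Corollary 3.8 gives the optimal $L^2$ rate of the Rudin–Osher–Fatemi bias for $\alpha$-flat $C^s$ inputs.
- **Nonlinear total variation.** Theorem 4.1 extends the cases $\alpha=1,2$ to the functional $\mathrm{TV}_{\phi,\theta}$ of [LMS], when $t\phi''(t)$ is bounded and $\theta(t)\ge t-Ct^{1+\gamma}$. The range is again sharp if $\phi'(0)>0$.

These thresholds are sharp over classes of inputs; an individual input may do better. We leave open whether the assumption on $\phi''$ can be removed, and whether Theorem 3.4 holds in $W^{s,1}$ for all non-integer $s$.

## 2 Preliminaries

### 2.1 Definitions and basic properties

We write $\mathrm{TV}(u)=|Du|(\Omega)$, identify functions that agree almost everywhere, and refer to [AFP] for $BV$ functions. The conjugate exponent of $p$ is $p'$. Fractions such as $p\alpha/(p\alpha+1)$ equal $1$ when $p=\infty$.

For $1<s<\infty$, $C^s$ means $C^{j,\beta}$, where $s=j+\beta$ with $j$ an integer and $0<\beta\le1$. The space $C^s(\overline\Omega)$ consists of restrictions of functions in $C^s(\mathbb R^n)$. For integer $s$, our counterexamples are also $s$ times continuously differentiable.

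**Definition 2.1.** Set $\Delta(u)=\mathrm{TV}(g)-\mathrm{TV}(u)$. The input $g$ is *$(p,\gamma)$-recoverable* if, for some $\lambda$,
$$\Delta(u)\le\lambda\|u-g\|_p^\gamma\qquad\text{for all }u\in BV(\Omega).$$

In this case $g$ is the unique minimizer of $F$ for every larger $\lambda$. Otherwise it is not a minimizer for any $\lambda$.

Since $\Delta\le\mathrm{TV}(g)$, only competitors with $\|u-g\|_p\le1$ matter. Hence recoverability passes to smaller $\gamma$, and by Hölder's inequality to larger $p$. To prove it for $\gamma=k/(k+1)$, it suffices to show
$$\Delta(u)\le C\big(\varepsilon^k+\varepsilon^{-1}\|u-g\|_p\big)\qquad\text{for all }\varepsilon\in(0,1],\tag{2.1}$$
and then to take $\varepsilon=\|u-g\|_p^{1/(k+1)}$.

**Definition 2.2.** Let $\alpha\ge1$ be an integer. A function $g\in C^s(\overline\Omega)$ is *$\alpha$-flat at $x$* if its derivatives of order $1\le j<\min\{\alpha,s\}$ vanish at $x$. It is *$\alpha$-flat* if this holds at every point of $\partial\Omega\cup\{\nabla g=0\}$.

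For $\alpha\le s$, flatness at a point is the condition of at most $\alpha$-growth used in [LMS]. Every input is $1$-flat, and $g$ is $2$-flat exactly when $\nabla g=0$ on $\partial\Omega$.

### 2.2 Technical results

The following class contains the restrictions to lines of both Hölder and Sobolev functions, after normalization.

**Definition 2.3.** Let $k=d+\beta$, with $d\ge1$ an integer and $0<\beta\le1$. A $1$-periodic function $f\in C^d(\mathbb R)$ belongs to $\mathcal F_k$ if there is an absolutely continuous $1$-periodic measure $\mu\ge\mathcal L^1$, with $\mu([0,1])\le2$, such that
$$|f^{(d)}(x)-f^{(d)}(y)|\le\mu([x,y])^\beta\qquad\text{for all }x<y.$$

**Lemma 2.4.** Let $J$ be a bounded open interval, $1\le j\le d$, and $f\in C^j(J)$. Suppose that
$$0<\sup_J|f^{(j)}|\le2\inf_J|f^{(j)}|.\tag{2.2}$$
Then there is a set $Z\subset\overline J$ of at most $C(d)$ points, containing $\partial J$ and the zeros of $f$, such that
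$$|f'(x)|\operatorname{dist}(x,Z)\le C(d)|f(x)|\qquad\text{in }J.$$

*Proof.* Let $Z$ consist of $\partial J$ and the zeros of $f,\dots,f^{(j-1)}$. Rolle's theorem bounds its cardinality. For $x\in J\setminus Z$ put $\delta(x)=\operatorname{dist}(x,Z)$ and $I_x=[x-\delta(x)/2,\,x+\delta(x)/2]$.

We show by downward induction on $i$ that $|f^{(i)}|\ge c_i|f^{(i)}(x)|$ on $I_x$, with $c_i>0$ independent of $f$ and $x$. For $i=j$ take $c_j=1/2$. Assume the claim for $i+1$. Neither $f^{(i)}$ nor $f^{(i+1)}$ vanishes on $I_x$, so $|f^{(i)}|$ is monotone there. Integrating over the half of $I_x$ on which it is smaller gives
$$|f^{(i)}(x)|\ge\tfrac12c_{i+1}\,\delta(x)\,|f^{(i+1)}(x)|.\tag{2.3}$$
Thus $\big|(\log|f^{(i)}|)'\big|\le2/(c_{i+1}\delta)$ outside $Z$. Since $\delta\ge\delta(x)/2$ on $I_x$, the claim holds with $c_i=e^{-2/c_{i+1}}$. The lemma is (2.3) for $i=0$. ∎

**Lemma 2.5.** Let $f\in\mathcal F_k$ and $\varepsilon\in(0,1]$. Then $[0,1]$ is covered by finitely many closed intervals $J_\nu$ such that, with $L_\nu=\mu(J_\nu)$:

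1. $L_\nu\ge\varepsilon$ and $\sum_\nu L_\nu\le4$;
2. $|f^{(j)}|\le2^dL_\nu^{k-j}$ on $J_\nu$ for $1\le j\le d$;
3. if $L_\nu>\varepsilon$, then (2.2) holds in the interior of $J_\nu$ for some $1\le j\le d$.

*Proof.* Given $x$, let $y>x$ be the least point such that
$$\mu([x,y])\ge\varepsilon\qquad\text{and}\qquad\max_{[x,y]}|f^{(j)}|\le2\operatorname*{osc}_{[x,y]}f^{(j)}\quad\text{for all }1\le j\le d.\tag{2.4}$$
These conditions are closed in $y$. They hold for $y=x+1$, because each $f^{(j)}$ vanishes somewhere in a period. Start from $x=0$, repeat the construction from $y$, and stop once $[0,1]$ is covered. The intervals lie in $[0,2]$ and do not overlap, which gives (1) and finiteness.

On $J_\nu$, (2.4) gives $\max|f^{(d)}|\le2L_\nu^\beta$, and $\max|f^{(j)}|\le2|J_\nu|\max|f^{(j+1)}|$ for $j<d$. Since $|J_\nu|\le L_\nu$, we obtain (2).

Suppose that $J_\nu=[x,y]$ has $L_\nu>\varepsilon$. By minimality, some fixed $j$ violates the second condition in (2.4) on $[x,y']$ for a sequence $y'\uparrow y$. On these intervals $\min|f^{(j)}|>\frac12\max|f^{(j)}|$, and (3) follows. ∎

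For $1\le p<\infty$ we attach to $J_\nu$ the length
$$\ell_\nu=L_\nu(\varepsilon/L_\nu)^p\le\varepsilon .\tag{2.5}$$
If $L_\nu=\varepsilon$, then $\ell_\nu=\varepsilon\ge|J_\nu|$. For $p>1$ we also have
$$\sum_\nu\ell_\nu^{1-p'}=\varepsilon^{-p'}\sum_\nu L_\nu\le4\varepsilon^{-p'}.\tag{2.6}$$

The next proposition is the main estimate.

**Proposition 2.6.** Let $1<p<\infty$, $k=2p$, $f\in\mathcal F_k$ and $\varepsilon\in(0,1]$. There is a positive $1$-periodic Lipschitz function $b$ such that
$$\int_0^1b\le C\varepsilon^k,\qquad\left\|\frac{|f'|+|b'|}{|f|+b}\right\|_{L^{p'}(0,1)}\le\frac C\varepsilon,$$
where $C$ depends only on $p$.

*Proof.* Take the intervals of Lemma 2.5. If $L_\nu>\varepsilon$, let $Z_\nu\subset J_\nu$ be given by Lemma 2.4. Otherwise let $Z_\nu$ be a single point of $J_\nu$. For $a\in Z_\nu$ set $R_{\nu,a}(x)=\ell_\nu+\operatorname{dist}(x,a+\mathbb Z)$, and define
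$$b=\sum_{\nu,a}L_\nu^{k-1}\ell_\nu^3R_{\nu,a}^{-2},\qquad\Phi=\max_{\nu,a}R_{\nu,a}^{-1}.$$
Since $k=2p$, we have $L_\nu^{k-1}\ell_\nu^2=\varepsilon^kL_\nu$. Together with (2.6), this yields
$$\int_0^1b\le C\sum_\nu L_\nu^{k-1}\ell_\nu^2\le C\varepsilon^k,\qquad\int_0^1\Phi^{p'}\le C\sum_\nu\ell_\nu^{1-p'}\le C\varepsilon^{-p'}.$$
Differentiating term by term gives $|b'|\le2\Phi b$. It remains to prove that $|f'|\le C\Phi(|f|+b)$.

Let $x\in J_\nu$, and let $a\in Z_\nu$ be nearest to $x$. If $|x-a|\le\ell_\nu$, then $b(x)\ge L_\nu^{k-1}\ell_\nu/4$ and $\Phi(x)\ge1/(2\ell_\nu)$. Hence
$$|f'(x)|\le2^dL_\nu^{k-1}\le C\Phi(x)b(x).$$
If $|x-a|>\ell_\nu$, then necessarily $L_\nu>\varepsilon$, and $\Phi(x)\ge1/(2|x-a|)$. Lemma 2.4 gives $|f'(x)|\le C\Phi(x)|f(x)|$. ∎

The constant choice $b=\varepsilon^k$ would not do: at a simple zero of $f$ it makes the norm of order $\varepsilon^{-2}$.

**Lemma 2.7.** Let $1<p<\infty$, $k=2p$, $N>0$, and let $m=(m_1,\dots,m_n)$ satisfy $m_j/N\in\mathcal F_k$ for all $j$. Let $\kappa:[0,\infty)\to[0,1]$ be such that $\xi\mapsto\kappa(|\xi|)\xi$ is Lipschitz on $\mathbb R^n$. Fix $i$ and put $\omega=\kappa(|m|)|m_i|/|m|$, with $\omega=0$ where $m=0$. Then, for all smooth $1$-periodic $w$ and all $\varepsilon\in(0,1]$,
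$$\int_0^1\omega\,\big(|m_i|-|m_i+w'|\big)\le C\big(N\varepsilon^k+\varepsilon^{-1}\|w\|_p\big),\qquad C=C(n,p,\kappa).$$

*Proof.* Let $b_j$ be given by Proposition 2.6 for $m_j/N$. Define
$$A=|m|+N\sum_jb_j,\qquad z=\frac{\kappa(|m|)\,m_i}{A}.$$
The function $z$ is Lipschitz and periodic, and
$$|z'|\le C\,\frac{|m'|+|A'|}{A}\le C\sum_j\frac{|m_j'|+N|b_j'|}{|m_j|+Nb_j}.$$
Thus $\|z'\|_{p'}\le C/\varepsilon$. Moreover $|z|\le\omega$ and
$$\omega|m_i|-zm_i\le|m|\,(1-|m|/A)\le A-|m|.$$
The integrand in the statement is therefore at most $A-|m|-zw'$. Its integral is at most $CN\varepsilon^k+\int_0^1z'w$, and Hölder's inequality concludes. ∎

## 3 Linear total variation

This section proves the following classification.

**Theorem 3.1.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $1<s<\infty$, $p\in[1,\infty]$, and let $\alpha\ge1$ be an integer. Every $\alpha$-flat $g\in C^s(\overline\Omega)$ is $(p,\gamma)$-recoverable if and only if $\gamma\le\gamma^*$, with $\gamma^*$ as in (1.2).

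Necessity follows from Proposition 3.2 and Theorem 3.3. Sufficiency follows from Theorems 3.5 and 3.6.

### 3.1 Inputs that fail to minimize

All the families of competitors below are Lipschitz and satisfy
$$|\nabla u|\le|\nabla g|-P+E,\qquad P,E\ge0,\qquad\int E=o\Big(\int P\Big).\tag{3.1}$$
In particular $\Delta(u)\ge(1-o(1))\int P$. Suppose that, along a sequence $t\to0$,
$$\int P\ge t^{A+o(1)}\qquad\text{and}\qquad\|u-g\|_p\le t^{B+o(1)}.$$
Then $g$ is not $(p,\gamma)$-recoverable for any $\gamma>A/B$.

We begin with the simplest obstructions.

**Proposition 3.2.**

1. Let $n=1$ and $s>1$. There is a compactly supported $g\in C^s$, $\alpha$-flat for every $\alpha$, which is not $(p,\gamma)$-recoverable for any $p$ and any $\gamma>1-1/s$.
2. Suppose that $n=1$ or $\alpha=1$. There is an $\alpha$-flat $g\in C^\infty(\overline\Omega)$ which is not $(p,\gamma)$-recoverable for $\gamma>p\alpha/(p\alpha+1)$.

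*Proof.* (1) Fix a smooth $W\not\equiv0$, supported in $[0,1]$, all of whose derivatives vanish at each of its critical points. Choose disjoint closed intervals $I_j$, $j\ge1$, of length at most $1$ in a compact subset of $\Omega$. Split $I_j$ into equal pieces of length $t_j\le(2^{-j}|I_j|)^j$. Let $g_j$ equal a translate of $2^{-j}t_j^sW(\cdot/t_j)$ on each piece, and vanish elsewhere.

Since $\|g_j\|_{C^s}\le C2^{-j}$, the sum $g=\sum_jg_j$ is of class $C^s$. The supports are disjoint, so $g$ is $\alpha$-flat for every $\alpha$. The competitor $u=g-g_j$ satisfies (3.1) with $P=|g_j'|$ and $E=0$, and
$$\int P=c\,2^{-j}|I_j|\,t_j^{s-1}\ge c\,t_j^{s-1+1/j},\qquad\|u-g\|_p\le Ct_j^s.$$

(2) For $n=1$ this is the truncation argument of [LMS, §3.1]. On $\Omega=(0,1)$ take $g'=x^{\alpha-1}\psi$, where $\psi$ is smooth, positive on $[0,\frac12)$ and zero on $[\frac12,1]$. For $u=\max\{g,g(t)\}$ we have $E=0$, $\int P\ge ct^\alpha$ and $\|u-g\|_p\le Ct^{\alpha+1/p}$.

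Now let $n\ge2$ and $\alpha=1$. Choose a coordinate cylinder in which $\Omega$ is the region $x_n>\psi(x')$, with $\psi$ Lipschitz, and take $g(x)=x_n$. Let $0\le\zeta(x')\le1$ be a nonzero smooth cutoff in the base of the cylinder. Set
$$u=g+\delta\,\zeta(x')\,\big(t-x_n+\psi(x')\big)_+$$
in the cylinder, and $u=g$ elsewhere. In the layer $0<x_n-\psi<t$, the inequality $|e_n+q|\le1+q_n+|q|^2/2$ gives
$$|\nabla u|\le1-\delta\zeta+C\delta^2(\zeta+t^2).$$
For a small fixed $\delta$, (3.1) holds with $P=\delta\zeta/2$ and $E=Ct^2$ in the layer, both being zero elsewhere. Thus $\int P\ge ct$, while $\|u-g\|_p\le Ct^{1+1/p}$. ∎

In one dimension, a monotone input which is constant near the endpoints is recoverable with $\gamma=1$ [LMS, §3.2]. The inputs in the next theorem have this shape along every ray.

**Theorem 3.3.** Let $n\ge2$, and translate and dilate so that $\overline B_2\subset\Omega$. There are inputs $g$ which are constant on $\{|x|\le1\}$ and on $\{|x|\ge2\}$, have positive radial derivative for $1<|x|<2$, and are of either of the following kinds.

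1. For a prescribed $s\ge1$, $g\in C^s$ and $g$ is not $(p,\gamma)$-recoverable for any $p$ and any $\gamma>1-1/s$.
2. $g\in C^\infty$ and $g$ is not $(p,\gamma)$-recoverable for any $p$ and any $\gamma>2p/(2p+1)$.

These inputs have no critical points in the open annulus, so they are $\alpha$-flat for every $\alpha$.

*Proof.* Write $r=|x|$ and $y=x_1/|x|$. Choose disjoint closed intervals $I_j\subset(1,2)$, $j\ge1$, accumulating only at $1$. Let $\sigma_j^-$ and $\sigma_j^+$ be smooth non-decreasing functions passing from $0$ to $1$ within the first and the last third of $I_j$, respectively. Let $\zeta_j=\zeta_j(r)$ be a nonzero smooth cutoff with values in $[0,1]$, supported in the middle third.

For a smooth function $W_j:[-1,1]\to[0,b_j]$ put
$$g_j=\sigma_j^-(r)\,W_j(y)+\sigma_j^+(r)\,\big(b_j-W_j(y)\big).$$
This function is smooth, radially non-decreasing, and constant on each side of the shell $\{r\in I_j\}$. It equals $W_j(y)$ on the middle third of the shell. In the two cases we take
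$$\begin{aligned}
&(1)\quad b_j=c_jt_j^s,&&W_j=b_j\sin^2(y/t_j),&&w_j=W_j;\\
&(2)\quad b_j=c_j,&&W_j=b_j(1-y^2),&&w_j=b_j(t_j^2-y^2)_+ .
\end{aligned}$$
First fix $c_j>0$ so small that, for all $t_j\in(0,1]$, the norm of $g_j$ is at most $2^{-j}$. The norm is that of $C^s$ in case (1), and that of $C^j$ in case (2).

The input and the competitors are
$$g=\eta(r)+\sum_jg_j,\qquad u_j=g-\zeta_jw_j,$$
where $\eta$ is smooth, with $\eta'>0$ on $(1,2)$ and $\eta'=0$ elsewhere. Then $g$ has the stated shape and regularity. Where $\zeta_jw_j>0$ we have
$$\nabla g=\nabla w_j+\nabla\eta,\qquad\nabla u_j=(1-\zeta_j)\nabla w_j-w_j\nabla\zeta_j+\nabla\eta.$$
Elsewhere the two gradients agree almost everywhere. So the pointwise inequality in (3.1) holds with
$$P_j=\zeta_j|\nabla w_j|,\qquad E_j=w_j|\nabla\zeta_j|+2\eta'(r)\mathbf 1_{\{r\in I_j\}}.$$

Recall that $|\nabla y|=\sqrt{1-y^2}/r$, and that $\{|y|<t\}$ occupies a fraction of each sphere comparable to $t$. For small $t_j$, with constants $c,C$ depending on $j$ but not on $t_j$ or $p$, we obtain
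$$\begin{aligned}
&(1)\quad\int P_j\ge c\,t_j^{s-1},&&\int w_j|\nabla\zeta_j|\le Ct_j^s,&&\|\zeta_jw_j\|_p\le Ct_j^s;\\
&(2)\quad\int P_j\ge c\,t_j^2,&&\int w_j|\nabla\zeta_j|\le Ct_j^3,&&\|\zeta_jw_j\|_p\le Ct_j^{2+1/p}.
\end{aligned}$$
Next fix $t_j\le1/j$ so small that $\min\{c,1/C\}\ge t_j^{1/j}$ and $\int w_j|\nabla\zeta_j|\le\frac1j\int P_j$.

Finally choose $\eta$ so that $\int E_j\le\frac2j\int P_j$ for all $j$. To do so, take $\eta'=\sum_i\delta_i\psi_i$, where $(\psi_i)$ is a smooth, compactly supported partition of unity on $(1,2)$ and the $\delta_i>0$ are small enough. This is possible because each $\psi_i$ meets only finitely many $I_j$.

Now (3.1) holds, with $(A,B)=(s-1,s)$ in case (1) and $(A,B)=(2,2+1/p)$ in case (2). ∎

### 3.2 Inputs that minimize

We first work on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, where there is no boundary.

**Theorem 3.4.** Let $X=C^s(\mathbb T^n)$ with $s>1$, or $X=W^{s,1}(\mathbb T^n)$ with $s\ge2$ an integer. Let $k=\min\{2p,s-1\}$. For all $g\in X$, $u\in BV(\mathbb T^n)$ and $\varepsilon\in(0,1]$,
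$$\mathrm{TV}(g)-\mathrm{TV}(u)\le C\big(\varepsilon^k\|g\|_X+\varepsilon^{-1}\|u-g\|_p\big),\qquad C=C(n,s,p).$$

*Proof.* Put $w=u-g$, and let $\rho_\varepsilon$ be an even non-negative mollifier.

*Case $k\le2$.* We have
$$\mathrm{TV}(u)\ge\mathrm{TV}(u*\rho_\varepsilon)\ge\mathrm{TV}(g)-\|\nabla g-\nabla g*\rho_\varepsilon\|_1-\|w*\nabla\rho_\varepsilon\|_1.$$
Since $\rho_\varepsilon$ is even and $k\le\min\{2,s-1\}$, the first norm is at most $C\varepsilon^k\|g\|_X$. The second is at most $C\varepsilon^{-1}\|w\|_p$.

*Case $k>2$.* Lowering $p$, we may assume that $p=k/2\in(1,\infty)$. We may also assume that $w$ is smooth, because
$$\mathrm{TV}(g+w*\rho_\delta)\le\mathrm{TV}(u)+\|\nabla g-\nabla g*\rho_\delta\|_1,\qquad\|w*\rho_\delta\|_p\le\|w\|_p.$$
Let $\omega_i=|\partial_ig|/|\nabla g|$, with $\omega_i=0$ where $\nabla g=0$. By the Cauchy–Schwarz inequality,
$$|\nabla g|-|\nabla u|\le\sum_{i=1}^n\omega_i\big(|\partial_ig|-|\partial_ig+\partial_iw|\big).\tag{3.2}$$
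Fix $i$, and let $m$ be the restriction of $\nabla g$ to a line parallel to $e_i$. Write $k=d+\beta$ as in Definition 2.3.

If $X=C^s$, then $m_j/N\in\mathcal F_k$ with $N=C\|g\|_X$ and $\mu=\mathcal L^1$.

If $X=W^{s,1}$, then $d+1\le s-1$, so $m\in W^{d+1,1}$ on almost every line. Take
$$N=\|g\|_X+\|m^{(d+1)}\|_{L^1(0,1)},\qquad\mu=\big(1+|m^{(d+1)}|/N\big)\mathcal L^1.$$
The increment of $m_j^{(d)}/N$ over $[x,y]$ is at most $\min\{1,\mu([x,y])\}\le\mu([x,y])^\beta$. So again $m_j/N\in\mathcal F_k$.

In both cases the integral of $N$ over the family of lines is at most $C\|g\|_X$. Apply Lemma 2.7 with $\kappa=1$ on each line, integrate over the lines, and use Hölder's inequality for the term containing $w$. Summing over $i$ in (3.2) proves the theorem. ∎

For instance, taking $p=2$, $s=5$ and optimizing in $\varepsilon$ gives, in every dimension,
$$\mathrm{TV}(g)-\mathrm{TV}(u)\le C\,\|g\|_{W^{5,1}}^{1/5}\,\|u-g\|_2^{4/5}.$$

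**Theorem 3.5.** Let $\alpha\in\{1,2\}$ and $k=\min\{p\alpha,s-1\}$. Every $\alpha$-flat $g\in C^s(\overline\Omega)$ is $(p,\frac k{k+1})$-recoverable. For integer $s\ge2$, the same holds for $g\in W^{s,1}(\Omega)$, with $\alpha=1$ in general and $\alpha=2$ if $g$ is constant near $\partial\Omega$.

*Proof.* If $p=\infty$, replace it by a finite exponent so large that $k$ is unchanged. Extend $g$ to a compactly supported function of the same class. After rescaling, regard it as a function on $\mathbb T^n$.

Let $\ell=\varepsilon^p$ and $\delta(x)=\operatorname{dist}(x,\Omega^c)$, and set
$$\Omega_\ell=\Omega\cap\{\delta<2\ell\},\qquad\zeta=\min\{1,(\delta/\ell-1)_+\}.$$
Given $u\in BV(\Omega)$, put $\tilde u=g+\zeta(u-g)\in BV(\mathbb T^n)$. It agrees with $g$ outside a compact subset of $\Omega$, and
$$D\tilde u=\zeta Du+(1-\zeta)\nabla g+(u-g)\nabla\zeta.$$
Since $|\Omega_\ell|\le C\ell$, it follows that
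$$\mathrm{TV}(\tilde u;\Omega)\le\mathrm{TV}(u;\Omega)+\int_{\Omega_\ell}|\nabla g|+C\ell^{-1/p}\|u-g\|_p.\tag{3.3}$$

For $\alpha$-flat $g\in C^s$, Taylor's formula at the boundary bounds the integral by $C\ell^{\min\{\alpha,s\}}\le C\varepsilon^k$. For $g\in W^{s,1}$, the integral is at most $C\ell\|g\|_{W^{2,1}}$ by the trace inequality, and it vanishes for small $\ell$ if $g$ is constant near $\partial\Omega$. So it is at most $C\varepsilon^k$ in these cases too.

As $\ell^{-1/p}=\varepsilon^{-1}$, Theorem 3.4 applied to $\tilde u$ and (3.3) give (2.1). ∎

In dimension one, higher flatness does improve the exponent, even with infinitely many monotone pieces.

**Theorem 3.6.** Let $n=1$, let $\alpha\ge2$ be an integer, and let $g\in C^s(\overline\Omega)$. Let $K\subset\overline\Omega$ be the set of points at which $g$ is $\alpha$-flat. Suppose that $\partial\Omega\subset K$ and that $g$ is monotone on each component of $\Omega\setminus K$; this holds if $g$ is $\alpha$-flat. Then $g$ is $(p,\frac k{k+1})$-recoverable, with $k=\min\{p\alpha,s-1\}$.

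*Proof.* As before we may assume $p<\infty$. Since $g$ is $2$-flat, Theorem 3.5 covers the case $k\le2$, so assume $k>2$. After extension and normalization, $\overline\Omega\subset(0,1)$ and $f=g'\in\mathcal F_k$ with $\mu=\mathcal L^1$. Take the intervals of Lemma 2.5 and the lengths (2.5).

If $L_\nu>\varepsilon$, let $Z_\nu=K\cap J_\nu$. This set consists of zeros of $f$, so it has at most $C(d)$ points by Lemma 2.4. If $L_\nu=\varepsilon$, let $Z_\nu$ be one point of $K\cap J_\nu$, or empty if there is none. The function
$$\chi(x)=\min_{\nu,\ a\in Z_\nu}\min\big\{1,\,(|x-a|/\ell_\nu-1)_+\big\}$$
vanishes on $K$. Moreover $\|\chi'\|_{p'}\le C/\varepsilon$. For $p>1$ this follows from (2.6), and for $p=1$ from $\ell_\nu=\varepsilon$.

Expand $f$ to order $d$ at $a\in Z_\nu$. The terms of order $j<\alpha-1$ vanish, the others are bounded by Lemma 2.5(2), and the remainder is $O(|x-a|^k)$. Since $k\le p\alpha$ and $\ell_\nu\le\varepsilon\le L_\nu$,
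$$\int_{|x-a|<2\ell_\nu}|f|\le CL_\nu^{k+1}(\ell_\nu/L_\nu)^\alpha+C\ell_\nu^{k+1}\le CL_\nu\varepsilon^k.$$
Summing gives $\int_\Omega(1-\chi)|f|\le C\varepsilon^k$.

Let $z=\chi$ on the components of $\Omega\setminus K$ where $g$ is non-decreasing, and $z=-\chi$ elsewhere. Then $z$ is Lipschitz, vanishes on $\partial\Omega$, and satisfies $|z|\le1$ and $zf=\chi|f|$. Therefore
$$\mathrm{TV}(u)\ge-\int_\Omega z'u=\int_\Omega\chi|f|-\int_\Omega z'(u-g),$$
and (2.1) follows. ∎

This completes the proof of Theorem 3.1.

By Theorem 3.3, radial monotonicity cannot replace smoothness when $n\ge2$. Convexity of the superlevel sets can, but the one-dimensional exponent $1$ drops to $p/(p+1)$.

**Theorem 3.7.** Let $n\ge2$ and $1\le p<\infty$. Let $g:\Omega\to[0,1]$ be compactly supported and equal to $1$ on some ball, and suppose that $\{g>t\}$ is convex for every $t\ge0$. Then $g$ is $(p,\frac p{p+1})$-recoverable. The exponent cannot be increased, even for Lipschitz inputs of this kind.

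*Proof.* Assume that $g=1$ on $B_{r_0}$ and that $g$ is supported in $B_R$. Multiplying $u$ by a cutoff equal to $1$ near the support of $g$ increases $\mathrm{TV}(u)$ by at most $C\|u-g\|_p$, and does not increase $|u-g|$. So we may assume that $u$ is compactly supported, and work in $\mathbb R^n$.

For a unit vector $e$ and $y\in e^\perp$, let $G(y)$ be the supremum of $g$ on the line $y+\mathbb Re$. Let $U(y)\ge0$ be the essential supremum of $u$ on that line, and put $h=(G-U)_+$. On the line, $g$ has variation at most $2G(y)$ and $u$ has variation at least $2U(y)$. Slicing [AFP, Theorem 3.103] and averaging over directions give
$$\Delta(u)\le C\int_{S^{n-1}}\int_{e^\perp}h\,dy\,de.$$

Fix $\delta\in(0,1]$ and set $D(y)=G(y)-G((1+\delta)y)$. Convexity gives $D\ge0$, and a change of variables gives $\int D\le C\delta$.

Suppose that $h(y)>2\max\{\delta,D(y)\}$. The convex set $\{g>G(y)-h(y)/2\}$ then contains $B_{r_0}$ and a point projecting onto $(1+\delta)y$. Hence it meets $y+\mathbb Re$ in a segment of length at least $r_0\delta$. On this segment $g-u\ge h(y)/2$ almost everywhere, so
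$$\int_{y+\mathbb Re}|u-g|^p\ge r_0\delta\,(h(y)/2)^p\ge\tfrac12r_0\delta^p\,h(y).$$
Since $h=0$ for $|y|>R$, we conclude that $\Delta(u)\le C(\delta+\delta^{-p}\|u-g\|_p^p)$. Now take $\delta=\|u-g\|_p^{p/(p+1)}$.

For sharpness, let $\overline B_2\subset\Omega$ and $g=\min\{1,(2-\sum_i|x_i|)_+\}$. On a suitable small ball centered on $\{x_1=0\}$ we have $g=2-|x_1|-\sum_{i\ge2}x_i$. Let $\zeta$ be a cutoff in that ball, equal to $1$ at its center, and set $u=g-\zeta(t-|x_1|)_+$. For $|x_1|<t$,
$$|\nabla u|\le(1-\zeta)|\nabla g|+\zeta\sqrt{n-1}+t|\nabla\zeta|,$$
and $|\nabla g|=\sqrt n$ in the ball. Thus $\Delta(u)\ge ct$ for small $t$, while $\|u-g\|_p\le Ct^{1+1/p}$. ∎

### 3.3 The bias of the quadratic model

For $\tau>0$, let $u_\tau$ be the minimizer of $\mathrm{TV}(u)+\frac1{2\tau}\|u-g\|_2^2$.

**Corollary 3.8.** Let $g\in C^s(\overline\Omega)$ be $\alpha$-flat, and let $k=\min\{2\alpha_n,s-1\}$. Then
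$$\|u_\tau-g\|_2=O\big(\tau^{(k+1)/(k+2)}\big)\qquad\text{as }\tau\to0,$$
and no larger exponent is valid for all such $g$. For compactly supported $C^s$ inputs, the optimal exponent is $\min\{s/(s+1),\,5/6\}$ in every dimension.

*Proof.* The link between rates and recoverability is known [Mil]; we include the short argument. If $g$ is $(2,\gamma)$-recoverable, comparison with $g$ gives
$$\frac1{2\tau}\|u_\tau-g\|_2^2\le\Delta(u_\tau)\le\lambda\|u_\tau-g\|_2^\gamma.$$
Hence $\|u_\tau-g\|_2\le(2\lambda\tau)^{1/(2-\gamma)}$. Take $\gamma=k/(k+1)$.

Conversely, suppose that $\|u_\tau-g\|_2\le C\tau^\vartheta$ for $\tau\le1$, with $\frac12<\vartheta\le1$. Since $(g-u_\tau)/\tau$ is a subgradient of $\mathrm{TV}$ at $u_\tau$,
$$\mathrm{TV}(u_\tau)-\mathrm{TV}(v)\le C\tau^{\vartheta-1}\|u_\tau-v\|_2\qquad\text{for all }v.$$
In particular $\mathrm{TV}(u_{\tau/2})-\mathrm{TV}(u_\tau)\le C\tau^{2\vartheta-1}$. Dyadic summation and lower semicontinuity give $\Delta(u_\tau)\le C\tau^{2\vartheta-1}$. Consequently
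$$\Delta(v)\le C\tau^{\vartheta-1}\big(\tau^\vartheta+\|v-g\|_2\big).$$
Choosing $\tau^\vartheta=\|v-g\|_2$ shows that $g$ is $(2,2-1/\vartheta)$-recoverable. Optimality now follows from Theorem 3.1.

Compactly supported inputs are $2$-flat, which gives the upper bound in the last assertion. For its optimality, the examples of Proposition 3.2(1) and Theorem 3.3 are compactly supported after subtracting a constant. It remains to exclude exponents above $5/6$ when $n=1$. Truncating a smooth bump at depth $t^2$ below a nondegenerate maximum gives $\Delta\ge2t^2$ at $L^2$ distance $O(t^{5/2})$. This rules out $\gamma>4/5$. ∎

## 4 Nonlinear total variation

As in [LMS], let $\phi,\theta:[0,\infty)\to[0,\infty)$ be non-decreasing and vanish at $0$, with $\phi$ convex, $\theta$ concave, and $\lim_{t\to\infty}\phi(t)/t=\theta'(0)=1$. In any dimension set
$$\mathrm{TV}_{\phi,\theta}(u)=\int_\Omega\phi(|\nabla u|)\,dx+|D^cu|(\Omega)+\int_{J_u}\theta(|u^+-u^-|)\,d\mathcal H^{n-1},$$
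and $F_{\phi,\theta}(u)=\mathrm{TV}_{\phi,\theta}(u)+\lambda\|u-g\|_p^\gamma$.

**Theorem 4.1.** Let $\alpha\in\{1,2\}$ and $s>1$, and let $\gamma^*$ be as in (1.2).

1. Suppose that $\phi'$ is locally Lipschitz on $(0,\infty)$, that $t\phi''(t)$ is essentially bounded, and that for some $C_\theta>0$
$$\theta(t)\ge t-C_\theta\,t^{1+\gamma}\qquad\text{for all }t\ge0.\tag{4.1}$$
If $\gamma\le\gamma^*$, every $\alpha$-flat $g\in C^s(\overline\Omega)$ is the unique minimizer of $F_{\phi,\theta}$ for large $\lambda$.
2. If $\phi'(0)>0$ and $\gamma>\gamma^*$, some $\alpha$-flat $g\in C^s(\overline\Omega)$ is not a minimizer for any $\lambda$.
3. If $\phi=\mathrm{Id}$ and some nonconstant $g\in C^1(\overline\Omega)$ is a minimizer for some $\lambda$, then (4.1) holds.

*Proof.* (1) First take $\theta=\mathrm{Id}$, and write $\mathrm{TV}_\phi$ for the resulting convex functional. It does not increase under mollification on the torus. Since $\phi$ is non-decreasing and $1$-Lipschitz, the mollification estimates in Theorem 3.4 and inequality (3.3) hold for $\mathrm{TV}_\phi$. By convexity, (3.2) is replaced by
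$$\phi(|\nabla g|)-\phi(|\nabla u|)\le\sum_i\phi'(|\nabla g|)\,\omega_i\big(|\partial_ig|-|\partial_iu|\big).$$
The bound on $t\phi''$ makes $\xi\mapsto\phi'(|\xi|)\xi$ Lipschitz, so Lemma 2.7 applies with $\kappa=\phi'$. The proofs of Theorems 3.4 and 3.5 therefore give
$$\mathrm{TV}_\phi(g)-\mathrm{TV}_\phi(v)\le C\|v-g\|_p^\gamma\qquad\text{for all }v\in BV(\Omega).\tag{4.2}$$

For general $\theta$, put $M=2^\gamma(1+\gamma)C_\theta$, and let $T$ be the odd $C^1$ function with $T'(t)=(1-M|t|^\gamma)_+$. For $0\le t\le2M^{-1/\gamma}$,
$$2T(t/2)=t-C_\theta t^{1+\gamma}\le\theta(t).$$
The bound $2T(t/2)\le\theta(t)$ persists for larger $t$, where the left side is constant. As $T'$ is non-increasing in $|t|$,
$$|T(a)-T(b)|\le2T(|a-b|/2)\le\theta(|a-b|).$$

Given $u$, set $w=u-g$ and $v=g+T(w)$. By the chain rule [AFP, Theorem 3.96],
$$\nabla v=T'(w)\nabla u+(1-T'(w))\nabla g,\qquad|D^cv|\le|D^cu|,\qquad|v^+-v^-|\le\theta(|u^+-u^-|).$$
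Hence
$$\mathrm{TV}_\phi(v)\le\mathrm{TV}_{\phi,\theta}(u)+M\|\nabla g\|_\infty\int_\Omega|w|^\gamma\le\mathrm{TV}_{\phi,\theta}(u)+C\|w\|_p^\gamma.$$
Since $|v-g|\le|w|$ and $\mathrm{TV}_\phi(g)=\mathrm{TV}_{\phi,\theta}(g)$, the assertion follows from (4.2).

(2) The competitors of Section 3.1 are Lipschitz, so $\theta$ plays no role. All slopes of $\phi$ lie in $[\phi'(0),1]$, so (3.1) implies
$$\phi(|\nabla g|)-\phi(|\nabla u|)\ge\phi'(0)P-E.$$
Since $\int E=o(\int P)$, the same examples apply.

(3) We use the advantage that a concave jump cost gives to staircases; compare [GKKOS]. For $h>0$ and $a\in(0,1)$ let $u=h\lfloor g/h+a\rfloor$, so that $|u-g|\le h$. By the coarea formula, $\mathrm{TV}(u)\le\mathrm{TV}(g)$ for some $a$. The derivative of $u$ consists only of jumps of size $h$, so
$$\mathrm{TV}_{\mathrm{Id},\theta}(u)\le\frac{\theta(h)}h\,\mathrm{TV}(g).$$
Minimality of $g$ yields $(1-\theta(h)/h)\,\mathrm{TV}(g)\le\lambda|\Omega|^{\gamma/p}h^\gamma$, which is (4.1). ∎
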